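# A Conditional Superpolynomial Lower Bound for Active Set Identification in MCP Regularized Least Squares with Noisy Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second order methods for MCP regularized least squares first identify the active set of a solution and then solve a smooth problem on its support. The known worst-case hardness results for such local problems depend on exact data, so one may hope that noise in the response makes identification polynomial. We prove that it does not, under two assumptions: local search with $T$ objective values needs time $T^{\Omega(1)}$, and correlation intractable hash functions exist. For every $\epsilon>0$, no polynomial time algorithm finds the support of a local minimizer, or even of a second order stationary point, when the response carries Gaussian noise of standard deviation $n^{-\epsilon}$. This holds for worst-case designs with unit columns and bounded condition number. The same conclusion holds for box constrained quadratic programs with a perturbed linear term.

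## I. INTRODUCTION

This paper concerns the cost of solving, in the local sense, the problem

$$\min\ \varphi(x):=\tfrac12\|Ax-b\|^2+\sum_{i=1}^n r(x_i),\tag{1}$$

where $r$ is the minimax concave penalty (MCP) [2] with parameters $\lambda>0$ and $\theta>1$:

$$r(x)=\begin{cases}\lambda|x|-x^2/(2\theta),&|x|\le\theta\lambda,\\ \theta\lambda^2/2,&|x|>\theta\lambda.\end{cases}$$

We call $x$ a *second order point* if it is stationary and $A_{\mathcal T}^TA_{\mathcal T}-D/\theta\succeq0$. Here $\mathcal T$ is the support of $x$, and the diagonal matrix $D$ indicates the coordinates with $0<|x_i|<\theta\lambda$. Every local minimizer is a second order point.

In applications the response $b$ is noisy. We ask whether, for an arbitrary design and a noisy response, the support of some second order point can be found in polynomial time.

### A. PREVIOUS WORKS

Problem (1) is usually solved by thresholding [3] or by active set methods [1], [4]. Our starting point is [1], which gives an active set estimate that is exact near a strictly complementary stationary point and builds a second order method on it. No bound is given there on the time needed to reach such a neighbourhood. Global bounds are known under restricted isometry or restricted convexity conditions [4], [5].

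Without such conditions, global minimization is strongly NP-hard [6]. For quadratic programs, finding a local minimizer is NP-hard [7]. Finding a KKT point is CLS-complete [8], even with two negative eigenvalues [9]. These local reductions use exact degeneracy or exponentially small coefficients, and inverse polynomial noise destroys both.

There are reasons to expect noise to help. Generic linear perturbations remove degeneracy [10], and approximate KKT points are computable in time polynomial in the inverse accuracy [11]. Perturbation also gives polynomial bounds for the simplex method [12], for local max-cut on complete graphs [13] and for the Burer–Monteiro method [14].

Some smoothed lower bounds, such as [15], concern a particular algorithm. A conditional bound against all algorithms is known for Nash equilibria [16]. It follows from the hardness of approximate solutions, and by [11] that route is closed for quadratic programs.

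### B. OUR WORK

Our contributions are the following.

1. Under Assumptions 1 and 2 below, the support of a second order point of (1) cannot be found in smoothed polynomial time. To our knowledge, this is the first such bound against all algorithms, both for (1) and for box constrained quadratic programming.
2. We construct a quadratic program that measures and cancels its own noise. At any second order point that can be found efficiently, it runs a smaller quadratic program at a noise level reduced by a polynomial factor.
3. We show that this construction can be nested any constant number of times, while the size and the inverse noise level stay bounded by one fixed polynomial.

We use several known ideas: the Horn form [17], quadratic scoring rules [18], challenges derived from a hash function [19], two alternating registers [20], and gates with complementary slack variables [8]. Hash functions were used to make noiseless local search hard in [21], [22].

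Section II states the theorem. Section III explains how noise is measured, and Section IV gives a discrete algorithm that estimates it. Section V realizes that algorithm by a quadratic form. Section VI proves the theorem, and Section VII concludes.

## II. THE MAIN THEOREM

### A. ASSUMPTIONS AND STATEMENT

An instance of *local search* consists of an integer $T$, a verifier circuit, a successor circuit and an initial record. A *record* is a pair $w=(\tau,\omega)$ accepted by the verifier, where $0\le\tau\le T$ is its time and $\omega$ is a string. The initial record has time $0$. The successor maps $w$ to a pair with time $\tau+1$, and $w$ is *final* if that pair is not a record. The task is to find a final record. Following the successor does this in at most $T$ steps.

**Assumption 1:** For some $\alpha_0>0$, no randomized algorithm solves local search in time $T^{\alpha_0}\,\mathrm{poly}(\text{size})$.

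This is an exponential time hypothesis for local search. Black-box and cryptographic hard instances of this form are studied in [21]–[24].

A family of relations, indexed by a security parameter $k$, is *sparse* if every input is related to a negligible fraction of the outputs.

**Assumption 2:** There is a keyed hash family, with key generation and evaluation polynomial in $k$ and in the input and output lengths, with the following property. For polynomially bounded lengths and every sparse relation, a circuit of polynomial size that is given a random key finds an input related to its hash value only with negligible probability.

This is correlation intractability [25]. Random oracles have this property, and [26], [27] give constructions from strong cryptographic assumptions. The key may be longer than the input.

**Theorem 1:** Suppose that Assumptions 1 and 2 hold. Fix $\epsilon>0$ and rational $\lambda>0$, $\theta>1$, and let $\xi$ be a standard Gaussian vector. No randomized polynomial time algorithm performs either of the following tasks with probability at least $1/2$ on every instance.

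1. Given a rational $A$ with unit columns and singular values in $[(6\theta)^{-1/2},2]$, a rational $\bar b$, and $b=\bar b+n^{-\epsilon}\xi$, output the support of a second order point of (1).
2. Given rational $Q$ and $\bar c$ with entries in $[-1,1]$, and $c=\bar c+n^{-\epsilon}\xi$, output the support of a KKT point of $\frac12x^TQx+c^Tx$ on $[0,1]^n$ at which the Hessian on the free variables is positive semidefinite.

The algorithm may read digits of the perturbed vector on demand.

### B. NESTED SYSTEMS

Fix a number of levels $L$ and a large power of two $\Gamma$. Put

$$K=\Gamma^{2500},\quad \rho=\Gamma^{1850},\quad \Omega=\Gamma^{25},\quad \mu=\Gamma^{29}/K,\quad M=\mu K^2,\quad P=\Gamma^8/\mu.$$

These exponents are generous. What matters is that they do not depend on $L$.

For $\ell=1,\dots,L$ we build a *system*, which is a quadratic form $F_\ell(x,t)$ on $x\ge0$, $t\ge0$. Given a perturbation $e$, write $E=\|e\|_\infty$. An *equilibrium* is a KKT point of $F_\ell(\cdot,t)-e^Tx$ on the orthant at which the Hessian on the support is positive semidefinite. By homogeneity, a positive scale $t$ can be normalized to $1$.

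Level $\ell$ is meant to tolerate $E\le t$ and to advance the local search by $\Gamma^{\ell/4}$ steps. For $\ell\ge2$ it contains many copies of level $\ell-1$, called *children*.

Let $S\ge\log\Gamma$ bound the number of variables of the level under discussion. We write $a\lesssim b$ for $a\le S^Cb$ with an absolute constant $C$. In Section VI we arrange that every such factor is at most $\Gamma^{1/10}$.

We shall prove the following properties for some $Z_\ell\lesssim1$.

- **(P1)** The Hessian of $F_\ell$ with respect to $(x,\rho t)$ has entries of magnitude at most $Z_\ell$ and diagonal entries at least $1$.
- **(P2)** $F_\ell+Z_\ell Mt^2\ge\mu\|x\|^2/Z_\ell$ on the orthant.
- **(P3)** At every equilibrium, $\|x\|_1\le Z_\ell(Kt+E/\mu)$ and $|\partial_tF_\ell|\le Z_\ell(Mt+KE)$.
- **(P4)** At every equilibrium, $|F_\ell|\le Z_\ell(Kt^2+PE^2)$.

At an equilibrium, Euler's identity gives

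$$2F_\ell=t\,\partial_tF_\ell+e^Tx.\tag{2}$$

In Sections III–V the child has $B$ variables and satisfies (P1)–(P4) with $Z=Z_{\ell-1}\le S$. Level 1 has no children, and everything concerning them is omitted there.

## III. MEASURING THE NOISE

If a quadratic form is flat along a ray, a long move along that ray turns a small perturbation into a large change of value. We add variables so that every coordinate direction of the child is a linear combination of flat rays.

### A. CELLS AND PORTS

To each child variable $x_v$ attach four *auxiliary* variables. Arrange the five in a pentagon, with $x_v$ as vertex 1. The Horn form is

$$H=\Big(\sum_{i=1}^5x_i\Big)^2-4\sum_{i=1}^5x_ix_{i+1}=(x_1-x_2+x_3-x_4+x_5)^2+4x_2x_5+4x_1(x_4-x_5).$$

It is nonnegative on the orthant, as one sees by rotating the indices until $x_4\ge x_5$.

A *ray* is a pair of consecutive vertices. Its *reading* $h$ is the sum of the perturbations on its two variables. The readings determine the perturbation, since

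$$e_1=\tfrac12(h_{12}-h_{23}+h_{34}-h_{45}+h_{51}).\tag{3}$$

List the rays, with repetitions, as $i=1,\dots,N$, where $N\le10B$ is a power of two.

A *cell* consists of the $B$ pentagons and a variable $\rho t'$, where $t'$ is the scale of the child. Let $\Sigma_v$ be the sum of the auxiliary variables of pentagon $v$, and let $\bar\Sigma_v$ be the sum of all variables of the cell outside that pentagon. Let $Q_{vv}$ be the diagonal Hessian entry of the child, and put $K_*=10^4ZK$. The energy $\Psi$ of the cell is defined by

$$\Psi_0=F_{\ell-1}(x,t')+\sum_v\Big[\tfrac12Q_{vv}(H_v-x_v^2)+Z\,\Sigma_v\bar\Sigma_v\Big],$$

$$\Psi=\Psi_0-ZKt'^2+\frac\mu2(K_*t'-y_0)^2+\frac\mu2\sum_{a\text{ auxiliary}}(x_a-y_a)^2-\sum_af_ax_a.$$

The last sum runs over all pentagon variables. The *targets* $y_0,y_a$ and the *forces* $f_a$ are *commands* supplied from outside. Write $X$ for the vector consisting of the pentagon variables and $K_*t'$.

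The gradient of $H$ at the indicator vector of a ray is nonnegative, and $Z$ dominates the couplings of the child. Hence, on the orthant,

$$\partial_a\Psi_0+\partial_{a'}\Psi_0\ge0\qquad\text{for every ray }\{a,a'\}.\tag{4}$$

A *port* is a separate pair of variables with energy $\frac12(x-x')^2+\frac\mu2(x-y_a)^2$. We treat it as a ray whose only auxiliary variable is $x$.

Every system has one port for each bit of its input and of its output. The perturbation *presents* an input if the reading of each input port is at least $t/4$ for a bit $1$ and at most $-t/4$ for a bit $0$.

**Lemma 1:** With all commands zero, $\Psi\gtrsim\mu\|X\|^2$. Consequently, if the targets are at most $y\ge0$ and the forces plus perturbations are at most $f\ge0$, every KKT point satisfies $\|X\|\lesssim y+f/\mu$. The same holds for ports.

**Proof:** Put $\tilde x_v=(x_v-\Sigma_v)_+$. Expanding $H_v$ around the nonnegative vector whose first entry is $x_v-\tilde x_v$ gives $H_v\ge\tilde x_v^2$. The terms $Z\Sigma_v\bar\Sigma_v$ cover the change in the off-diagonal terms when $x$ is replaced by $\tilde x$. Thus $\Psi_0\ge F_{\ell-1}(\tilde x,t')$.

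Now (P2) and $\mu K_*^2=10^8Z^2M$ give the first claim. The second follows from complementarity. The case of ports is immediate. ∎

### B. MODES

Normalize the scale of the parent to $1$ and put $s=72/\Gamma$. The commands of a cell are given by a *mode* and an *intensity* $y$, with $0\le y\lesssim K$.

In *ray mode* $i$:

- Every pentagon variable off ray $i$ has force $-100\Omega$.
- If the ray contains a child variable, that variable has force $-5\Omega$ and its partner has force $5\Omega$. Otherwise both forces on the ray are zero.
- The auxiliary variables of the ray have target $y+3/\mu$, the other auxiliary variables have target $0$, and $y_0=-1/\mu$.

A port always has target $y+3/\mu$.

A *run mode* specifies an estimate $\eta\in[-20,20]^N$ of the readings and an input for the child. In this mode:

- Every auxiliary variable has force $-100\Omega$ and target $0$.
- The force on $x_v$ is minus the right side of (3), evaluated at $\eta$. The first variable of each input port of the child receives a further $\pm s/2$, according to its input bit.
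- The mode is either *stopped*, with $y=0$ and $y_0=-1/\mu$, or *started*, with $y_0=y+K\Gamma^{-8}$.

The *load* $g$ is $\sum\mu(x_a-y_a)$ over the auxiliary variables of the ray in a ray mode, and $\mu(K_*t'-y_0)$ in a run mode. Thus $-g$ is the derivative of $\Psi$ with respect to the intensity.

**Lemma 2:** Consider an equilibrium of a cell in a given mode. Suppose that the perturbation is at most $E\le2\Omega$ on the pentagon variables and at most $\Gamma^{-100}$ on the coordinate $K_*t'$.

1. In a ray mode, all variables off the ray vanish. In a run mode, all auxiliary variables vanish, so the child is at an equilibrium. In both cases $|\Psi|\lesssim K+PE^2$.

Suppose in addition that $E\le1.01$.

2. In ray mode $i$, both variables of the ray are positive, $\|X\|\lesssim y+1/\mu$, and $g=h_i$.
3. In a run mode, $|g|\lesssim\Gamma^4$. If the mode is stopped, $\|X\|\lesssim1/\mu$. If it is started,
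$$|g|\le(\|h-\eta\|_\infty+s+y/K_*)/100.\tag{5}$$
4. In a ray mode or a started mode, let the intensity change at a rate $\Delta$ with $|\Delta|\lesssim K$. The positive variables can follow at a rate $\lesssim K$ so that the second derivative of $\Psi$ is $\lesssim K\Gamma^{-5}$.

The statements about rays hold for ports. Statement 1 and the bound $|g|\lesssim\Gamma^4$ also hold when $y_0$ lies between its stopped and started values.

**Proof:** Call a variable *pressed* if its force is $-100\Omega$. A positive pressed auxiliary variable must have a positive neighbour, since otherwise its derivative is positive. By (4), a ray cannot have two positive ends if both are pressed, or if one is pressed and the other is a child variable in a run mode.

Hence all auxiliary variables vanish in a run mode. In a ray mode they vanish outside the pentagon $v$ that contains the ray.

*Ray mode.* Let $\tilde X$ consist of the child variables and the scale, with $x_v$ replaced by $(x_v-\Sigma_v)_+$. By complementarity, the derivative of the perturbed energy along $\tilde X$ is zero. By (P1), $\Psi_0$ contributes at least $2F_{\ell-1}(\tilde X)$ to this derivative. By (P2), the terms in $t'^2$ make the quadratic contribution nonnegative. The linear contribution is positive unless $\tilde X=0$. Hence only pentagon $v$ can be nonzero.

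Number this pentagon so that the ray is $\{2,3\}$. If $x_5>0$, it has a positive pressed neighbour, which (4) forbids. So $x_5=0$.

Let $G=Q_{vv}(x_1-x_2+x_3-x_4)$. Let $F_i$ be the sum of the force, the perturbation and, for an auxiliary variable, $\mu(y_i-x_i)$. The four derivatives are

$$G+2Q_{vv}x_4-F_1,\qquad-G-F_2,\qquad G-F_3,\qquad-G+2Q_{vv}x_1-F_4.$$

Suppose that $x_4>0$. Then $G\ge98\Omega$, so $x_1=0$, $x_3>x_2$, $F_3\ge98\Omega$ and $F_2\le-98\Omega$. This is impossible if vertex 2 or 3 is the child variable, for which $|F_i|\le7\Omega$. It is also impossible if both are auxiliary, because then $F_2-F_3\ge-4\Omega$. Hence $x_4=0$, and by symmetry $x_1=0$.

The remaining problem in $(x_2,x_3)$ is strictly convex. Test its optimality condition against the point $x_2=x_3=y+3/\mu$. This gives $|\Psi|\lesssim\Omega^2+E^2/\mu$.

If $E\le1.01$, the unconstrained minimizer is positive. Adding its two equations gives $g=h_i$. Moving both variables together with the target has second derivative zero.

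*Run mode.* The child sees a perturbation of size $E'\le E+60$. By (2), (P3) and (P4),

$$|\partial_tF_{\ell-1}|\le Z\min\{Mt'+KE',\ 2Kt'+KE'+3PE'^2/t'\}.\tag{6}$$

Since $MP=\Gamma^8K^2$, the optimality condition for $t'$ gives $|g|\le t'+\Gamma^4(E+60)$. This also holds when $t'=0$, because then $g\le1$.

Using $K_*t'=y_0+g/\mu$, we obtain $|g|\lesssim\Gamma^4(E+1)$ and $g^2/\mu\lesssim P(E+1)^2$. Together with (P3) and (P4), this bounds every term of $\Psi$ as claimed. The bound for a stopped mode is Lemma 1.

In a started mode with $E\le1.01$ we have $K_*t'\ge K\Gamma^{-8}/2$. Then (6) is at most $3ZK(t'+E')$. By (3), $E'\le\frac52\|h-\eta\|_\infty+s/2$, and (5) follows.

Finally, scale $(x,t')$ radially so that $K_*t'$ follows the target. By (P4), the second derivative is

$$2(F_{\ell-1}-ZKt'^2)\Big(\frac{\Delta}{K_*t'}\Big)^2\lesssim P\Gamma^{16}=K\Gamma^{-5}.\qquad∎$$

## IV. THE ESTIMATION ALGORITHM

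A cell cannot be measured and run at the same time. We therefore use many cells and keep a table of claimed readings. A hash of the table selects the claims that are checked, and a table with many errors can be improved. Repeating this at finer scales gives high accuracy.

Cells whose claims have failed at one scale must not disturb the finer scales. The pledges and bonds below remove them from play.

### A. STATES

Let $J$ be a power of two, and let $\Theta$ be $B^3$ rounded up to a power of two. Put

$$\Lambda=\Gamma^{1/J},\qquad k=\Lambda^{36},\qquad p=\Lambda^{-3},\qquad q=1/(4J),$$

$$W_j=12\Lambda^{1-j},\qquad\delta_j=W_{j+1}/\Theta^2,\qquad\kappa_j=K_*\Theta^{-10j}.$$

Then $s=6W_{J+1}$. We shall arrange that

$$\Theta^{20J}\le\Lambda,\qquad Z\le\Lambda,\qquad\Theta\ge10^6JN^2.\tag{7}$$

There are $k$ cells, indexed by $\nu$. A *state* contains:

- a stored input, consisting of a record $w_{\rm in}$ and a string of *tags* described in Section V;
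- records $w$ and $w_{\rm out}$, where $w$ is not earlier than $w_{\rm in}$;
- for each cell, a mode and at most one *contract*, which fixes its intensity;
- for each round $j\le J$, a *table* $c^j\in([0,5W_j]\cap\delta_j\mathbb Z)^{k\times N}$, a second such table called the *salt*, and an up/down flag for each cell.

A cell without a contract has intensity $0$. Estimates $\eta$ are multiples of $\delta_J$.

Round $j$ has a *pool* $\mathcal P_j$ of cells and *prices* $\pi^j$. The first pool contains all cells, and

$$\pi^1=-6,\qquad\pi^{j+1}=\pi^j+c^j-W_{j+1}/2.$$

Each level has its own hash key, with security parameter $k$. In round $j\le J+1$ we hash the stored input, $j$, $\mathcal P_j$, the tables up to round $j$ and the salt. In round $J+1$ the table and the salt are zero.

The hash value gives each cell of the pool a ray $i_\nu$ and possibly a *label*. For a uniformly random value these are independent, the ray is uniform, and the label is *audit* with probability $p$ and *probe* with probability $q$.

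Fix $j$ and drop it from the notation. The *net load* of a cell is $z=g-\pi_{\nu i}$ in ray mode $i$, and $z=g$ in a run mode. The contracts are listed below, where $c$ stands for $c_{\nu i_\nu}$ and $y'$ is any integer in $[0,20\kappa/\Lambda^2]$.

| Contract | Allowed for | Intensity $y$ | Value |
|---|---|---|---|
| audit | audit label, ray mode $i_\nu$ | $\kappa c/p$ | $y(z-c/2)$ |
| probe | probe label, ray mode $i_\nu$ | $\kappa\delta/\Theta$ | $y(z-c)$ |
| pledge | probe label in ray mode $i_\nu$, or no label | $\kappa W+y'$ | $y(z-3W)-\Lambda^2y'^2/(2\kappa)$ |
| bond | row $\nu$ of the table is zero | $\Theta\kappa W+y'$ | $y(z-2W)-\Lambda^2y'^2/(2\kappa)$ |
| work | round $J+1$, audit label, work mode | $K_*s$ | $y(z+s)$ |

The first four contracts belong to rounds $j\le J$. A pledge or bond in a run mode requires that the mode is started and that $\|\eta-\pi_\nu\|_\infty\le W$.

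The *work mode* is the started run mode with $\eta=\pi_\nu^{J+1}+W_{J+1}/2$. Its input consists of $w$ and the tags of the child.

Write $\mathrm{sc}(c,d)=c(d-c/2)$. A cell with the audit label and no audit contract receives the nonpositive *default* value $(\kappa/p)\,\mathrm{sc}(c,-W)$.

The *candidate* table $c'$ of a round is obtained in two steps.

1. Set to zero the rows of all cells with an audit label, a pledge or a bond.
2. For every other cell with a probe label, move entry $i_\nu$ by $\pm\delta$ according to its flag, staying within $[0,5W]$.

Hash again, with table $c'$ and salt $c$. A cell is *prepared* if it then receives the audit label and a ray $i'_\nu$ with $c'_{\nu i'_\nu}>0$.

We require that a cell with a probe label and no pledge or bond holds the probe contract exactly when its flag is up and it is not prepared.

The pool $\mathcal P_{j+1}$ consists of the cells of $\mathcal P_j$ that have no label, are not prepared, have no contract of round $j$, and have all entries of their row in $[W/4,3W/4]$. It follows that prepared cells have no contract. It also follows that a run mode allowed for a contract of a later round satisfies $\|\eta-\pi^j_\nu\|_\infty\le W_j$.

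A cell without a contract may have a *desired mode*. This is ray $i'_\nu$ if it is prepared, and otherwise ray $i_\nu$ if it has a probe label in a round $j\le J$. It is the work mode if the cell has the audit label in round $J+1$.

Make the modes into a graph. All modes that are not started are joined to each other, and a started mode is joined only to its stopped version. Distances in this graph are at most $3$.

An input port has intensity $k^3K_*$ times its stored bit, or $K$ times that bit at level 1. An output port has intensity $K/\Gamma$ times the corresponding bit of $w_{\rm out}$.

Put $R=\Gamma^{1/4}$. The *progress* is $R$ if $w$ is final, and otherwise $\min\{R,\lfloor(\tau-\tau_{\rm in})/R^{\ell-1}\rfloor\}$.

The *payoff* of a state is the sum of the following terms:

- all contract and default values;
- $yg$ for each port;
- $K\Gamma^{-1/2}$ times the progress;
- $-K\Gamma^{-3/4}$ if $w_{\rm out}\ne w$;
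- $-K\Gamma^{-3}$ times the total distance to the desired modes.

The payoff has the form $\sum yg-\text{cost}$, where the cost depends only on the state and has magnitude $\lesssim K$. The *gain* of a move is the change of payoff at fixed loads.

### B. MOVES AND THEIR ANALYSIS

To *clear* a round is to zero its table and salt, lower its flags and cancel its contracts.

**Algorithm 1** (the map Next). Given a state, the loads and the outputs of the children, perform the first available move from Steps 1 and 2. If there is none, perform a move from Steps 3–5 with gain at least $K\Gamma^{-3}$. If there is none, return the same state.

**Step 1 (mode).** Move one cell one step towards its desired mode.

**Step 2 (advance).** Replace $w$ by a record of larger progress that some child outputs. At level 1, use the successor of $w$ instead. Write the new $w$ into the input of every run mode.

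**Step 3.** Do one of the following.

- Set $w_{\rm out}=w$.
- Give one eligible cell the work contract.
- *Reset:* store the input given by the signs of the port loads, provided that it contains a record. Set $w=w_{\rm out}=w_{\rm in}$ and clear all rounds.

**Step 4 (commit in round $j$).** Clear the later rounds. Give each cell of $\mathcal P_j$ without the audit label the most valuable option of round $j$ allowed in its mode, where having no contract has value $0$. Raise its flag exactly when that option is the probe. Then cancel the probe contracts of the cells that are now prepared.

**Step 5 (swap in round $j$).** Clear the later rounds, and adopt the table $c'$ with salt $c$. Then:

- Formerly prepared cells take the better of audit and default.
- Bonds remain, and pledges become bonds with the same $y'$.
- Former holders of an audit contract take the best bond if its value is positive.
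- All other contracts of the round are cancelled, and all flags are lowered.

Steps 3–5 change no mode.

We next specify what is needed from the hash. Fix a matrix of readings $h\in[-2,2]^{k\times N}$. In round $j$ put $d=h-\pi$ and $U=50\Lambda^5W$. Let $\bar d$ and $\hat d$ be $d$ clipped to $[-W,U]$ and to $[0,4W]$, respectively.

A cell of the pool is *good* if all its entries of $d$ lie in $[W/3,2W/3]$. For a cell of the pool that is good or has a nonzero row, define

$$o_{\nu i}=\bar d_{\nu i}\,\mathbf 1[d_{\nu i}\ge4W],\qquad O_\nu=\max_io_{\nu i},\qquad D_\nu=\max_i|c_{\nu i}-\hat d_{\nu i}|,$$

$$\psi_{\nu i}=\frac{\kappa\delta}{2N}|c_{\nu i}-\hat d_{\nu i}|+\frac\Theta8\kappa Wo_{\nu i}.$$

For all other cells these quantities are zero.

The *test functions* of $(\nu,i)$ are:

- the constant $1$ and the indicator of goodness;
- $\mathrm{sc}(c_{\nu i},\bar d_{\nu i})$ and $\psi_{\nu i}$;
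- the quantities $D_\nu$ and $O_\nu$ of all earlier rounds;
- $O_\nu$ computed with the salt in place of the table.

They are determined by $h$ and the hash input. A hash value is *typical* for $h$ if, for both labels and every test function $f$, the sum of $f(\nu,i_\nu)$ over the cells with that label is within $k^{2/3}\max|f|$ of its mean. By Hoeffding's inequality, the fraction of values that are not typical is $O(Je^{-k^{1/3}/2})$.

**Theorem 2:** Suppose that, up to an error $\Gamma^{-15}$, the loads equal $h_{\nu i}$ in ray modes and satisfy (5) in started modes. Suppose that Algorithm 1 makes no move and that the $2J+1$ hash values of the state are typical for $h$. Then some cell holds the work contract and satisfies $\|h_\nu-\eta\|_\infty\le W_{J+1}/6$.

**Proof:** All cells are good in round 1. We show that at most $k/(2J)$ good cells are lost in each round.

Fix $j\le J$, and write $W'=W_{j+1}$, $\kappa'=\kappa_{j+1}$ and $m=k\kappa\delta^2$. Since $m\gtrsim K\Gamma^{-2}$, load errors, rounding of $y'$, mode penalties and the threshold $K\Gamma^{-3}$ all contribute $o(m/\Theta^2)$. Each use of typicality below costs at most $k^{2/3}\Lambda^9\kappa W^2=o(m)$. We suppress these errors.

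*The two gains.* Let $\gamma_\nu$ be the gain of cell $\nu$ in the commit move, before probes are cancelled. At most $2pk$ probes are cancelled. Each has value at most $4\kappa\delta W/\Theta$, since a pledge is better when $z\ge4W$. Hence

$$\Theta^2\sum_\nu\gamma_\nu\le m.$$

Now consider the swap. Every prepared cell is in its desired mode, so its new value is at least $(\kappa/p)\,\mathrm{sc}(c',\bar d)$ on its ray. The value of a cell with an old audit label is at most $(\kappa/p)\,\mathrm{sc}(c,\bar d)$ plus its value after the swap. Indeed, when $z>U$, the excess $y(z-U)$ is covered by the term $\kappa(z-2W)^2/(2\Lambda^2)$ in the best bond.

Put $a_\nu(c)=(\kappa/N)\sum_i\mathrm{sc}(c_{\nu i},\bar d_{\nu i})$. By typicality of both hash values, the swap gains at least $\sum_\nu\Delta_\nu$. Here $\Delta_\nu$ is $a_\nu(c')-a_\nu(c)$ plus, for a cell without the old audit label, the change in its value from all sources other than the audit of this round. Note that

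$$a_\nu(c)\le20\kappa W^2+5\kappa WO_\nu.$$

We bound $\Delta_\nu+\Theta^2\gamma_\nu$ from below. Write $\psi_\nu=\psi_{\nu i_\nu}$ if the cell has a probe label, and $\psi_\nu=0$ otherwise.

*Case 1: audit label.* Here $\gamma_\nu=0$ and $\Delta_\nu\ge-20\kappa W^2-5\kappa WO_\nu$. There are at most $2pk$ such cells, so the first terms total at least $-m$. In the remaining cases the cell has no audit label.

*Case 2: pledge.* We have

$$\Delta_\nu\ge(\Theta-1)\kappa W(z-3W)+(\Theta-20)\kappa W^2-5\kappa WO_\nu,$$

and $\gamma_\nu\ge\kappa W(3W-z)_+$. With a probe label, $z=d_{\nu i_\nu}$. Therefore

$$\Delta_\nu+\Theta^2\gamma_\nu\ge\psi_\nu+\kappa W^2-5\kappa WO_\nu.$$

*Case 3: bond.* Here $\Delta_\nu=0$ and $\gamma_\nu\ge0$. If the cell is not good, then $\psi_\nu=0$. If it is good, the bond has value at most $-\kappa W^2$; in a run mode this follows from (5). Then $\Theta^2\gamma_\nu\ge\psi_\nu+\kappa W^2$.

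*Case 4: probe label, with no pledge or bond.* Suppose first that the cell is not prepared. Then it is in ray mode $i_\nu$, and we claim that

$$\Delta_\nu+\Theta^2\gamma_\nu\ge\psi_\nu-\kappa\delta^2.\tag{8}$$

If $z\ge4W$, the pledge gives $\gamma_\nu\ge\kappa Wz/5$, while $\Delta_\nu\ge-3\kappa\delta z$. This proves (8).

If $z<4W$, use the identity

$$\mathrm{sc}(c',\bar d)-\mathrm{sc}(c,\bar d)=(c'-c)(\bar d-c)-(c'-c)^2/2.$$

When the flag agrees with the sign of $z-c$, this gives $\Delta_\nu\ge\kappa\delta|c-\hat d|/(2N)-\kappa\delta^2$, even after the probe value is lost. When it disagrees, $\gamma_\nu\ge\kappa\delta|z-c|/\Theta$ and $\Delta_\nu\ge-\kappa\delta|z-c|-\kappa\delta^2$. Either way (8) holds.

For a prepared cell, (8) holds after subtracting $\Theta\kappa W(W+O_\nu)$ from its right side. By typicality of the candidate's hash value, these corrections total at most $m+\kappa W\sum O_\nu$.

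*Case 5: no label and no contract of round $j$.* Outside $\mathcal P_{j+1}$ we have $\Delta_\nu=0\le\gamma_\nu$.

For $\nu\in\mathcal P_{j+1}$, let $V$ be its value from later rounds and let $V^*\ge0$ be its best value in round $j$. Then

$$\Delta_\nu+\Theta^2\gamma_\nu\ge-2\Theta^2(V-V^*/2)_+.$$

Defaults are nonpositive, so assume that the cell holds a contract. Write its intensity as $y^0+y'$, with $y'=0$ unless the contract is a pledge or bond. Put $G_\nu=16D_\nu+20W'$. We claim that

$$V-V^*/2\le2(y^0+\kappa'W')(G_\nu+O_\nu).\tag{9}$$

Suppose that $z<4W$. In a ray mode, the net load in the later round is at most $D_\nu+W'/2$. In a run mode, either $D_\nu\ge W/4$, so that $z\le16D_\nu$, or $\|h_\nu-\eta\|_\infty\le D_\nu+2W'$ and (5) applies. In each case

$$V\le(y^0+y')G_\nu-\frac{\Lambda^2y'^2}{4\kappa'}\le(y^0+\kappa'W')G_\nu.$$

Suppose that $z\ge4W$. Later prices are no smaller than those of round $j$, and a pledge is allowed. Hence

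$$V\le2y^0z+\frac{2\kappa'z^2}{\Lambda^2},\qquad V^*\ge\frac{\kappa Wz}4+\frac{\kappa z^2}{32\Lambda^2}.$$

Unless the contract is an audit, $y^0\le\kappa W/100$, so $V\le V^*/2$. For an audit, $V\le2y^0O_\nu$ if $z\le U$, and $V\le V^*/2$ if $z>U$. This proves (9).

We have $y^0\le\Theta\kappa'W'$ unless the cell has an audit label in a later round, in which case $y^0\le5\kappa'W'/p$. By typicality in the later rounds, the total loss in Case 5 is at most

$$6\Theta^3\kappa'W'\sum_\nu(G_\nu+O_\nu)\le\frac{\kappa\delta}\Theta\sum D_\nu+\kappa W\sum O_\nu+m.$$

*Summation.* Typicality gives

$$\sum\psi_\nu\ge\frac{q\kappa\delta}{2N^2}\sum D_\nu+\frac{q\Theta\kappa W}{8N}\sum O_\nu.$$

Let $n_0$ be the number of good cells in Cases 2 and 3. Adding all cases, we obtain

$$\Big(\frac q{2N^2}-\frac1\Theta\Big)\kappa\delta\sum D_\nu+\Big(\frac{q\Theta}{8N}-7\Big)\kappa W\sum O_\nu+\kappa W^2n_0\le10m.$$

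By (7), $\sum D_\nu\le\Theta k\delta$ and $n_0\le k/\Theta$. So at most $6k/\Theta$ cells have $D_\nu>W'/6$.

A good cell stays good if it has no label, is not prepared, has no contract of this round and has $D_\nu\le W'/6$. Hence at most $2qk=k/(2J)$ good cells are lost.

At least $k/2$ cells are therefore good in round $J+1$. By typicality, one of them has the audit label. It is in the work mode, since Step 1 is unavailable. By (5), taking the work contract would gain at least $K_*s^2/2$, so the cell already holds it. ∎

## V. A QUADRATIC FORM THAT RUNS THE ALGORITHM

### A. THE CONTROLLER

The form $F_\ell$ is the sum of the energies of the cells, the ports and a *controller* that supplies their commands. We describe the controller in normalized variables, collected in a vector $\chi$. The actual variables are $\rho\chi$. Terms with coefficient of order $\rho^2$ are called *stiff*.

Put $\zeta=\Gamma^{-500}$ and $\iota=\Gamma^{-600}$. Choose $M_1,\dots,M_4\lesssim M$ so that each term of the sequence $M,M_1,M_2,M_3,M_4$ exceeds the previous one by a sufficiently large power of $S$.

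*Bits and registers.* A bit is a pair of variables with energy

$$\tfrac12\rho^2(\beta^++\beta^--t)^2+K\iota\,\beta^+\beta^-.$$

There are two registers of bits, $u$ and $u'$. A register is *valid* if it encodes a state together with its commands and cost, canonically rounded to precision $\Gamma^{-200}$. Next sends an invalid string to a fixed valid one.

Two strings are *adjacent* if exactly one is valid, or if both are valid and one of the following holds.

- **(A)** All modes agree.
- **(B)** All targets differ by at most $4/\mu$.
- **(C)** The states differ only in whether one cell is started, and their costs differ by at least $K\Gamma^{-3}$.

Every string is adjacent to its image under Next.

*Selector.* Four variables $a_1,\dots,a_4$, called positions, have energy

$$\tfrac12\rho^2\Big(\sum a_i-t\Big)^2+K\iota(a_1a_2+a_3a_4)+K\Gamma^{-4}a_2a_3+M_2(a_1a_3+a_1a_4+a_2a_4).$$

Put $\alpha_i=a_i+\iota t$. Positions 1 and 2 belong to $u$, and positions 3 and 4 belong to $u'$.

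*Copies.* A copy of a bit at *amplitude* $\alpha$ is a pair of variables with energy

$$\tfrac12\rho^2(o^++o^--\alpha)^2+M_4(\beta^-o^++\beta^+o^-).$$

*Circuits.* A minimum gate with inputs $a,b$ has output $y=y^+-y^-$, slack variables $v,v'$, and energy

$$\rho^2\big[\tfrac12(a-y-v)^2+\tfrac12(b-y-v')^2+\tfrac12vv'+y^+y^-\big].$$

Negating $a$, $b$ and $y$ gives a maximum gate. By De Morgan's laws, any Boolean circuit can be built from these gates on fresh copies of its input bits. We write $[\,\cdot\,]_\alpha$ for its output when the copies have amplitude $\alpha$.

Let $n_r$ be the length of a register. We add

$$M_3t\Big([u\text{ invalid}]_{\alpha_1}+[u\text{ invalid}]_{\alpha_2}+3[\text{not adjacent}]_{\alpha_2}+[u'\ne\mathrm{Next}(u)]_{\zeta\alpha_2}-\tfrac12\zeta a_2\Big)$$

$$+\ \frac{M_3}{4n_r}\sum_l\Big([\mathrm{Next}(u)_l=1]_{\zeta\alpha_1}\beta'^-_l+[\mathrm{Next}(u)_l=0]_{\zeta\alpha_1}\beta'^+_l\Big),\tag{10}$$

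where the $\beta'_l$ are the bits of $u'$. We also add the mirror image of (10), obtained by exchanging the registers and replacing positions $1,2$ by $4,3$.

*Converters.* Each command, and the cost, is encoded as $\sum_l\pm w_l$ with $O(\log\Gamma)$ binary weights $w_l$. The range is $O(\Omega)$ for forces and $\lesssim K$ otherwise.

For each position $i$, take fresh copies of these bits from its register at amplitude $\alpha_i$. The command actually supplied is $\sum_{i,l}w_l(o^+_{il}-o^-_{il})$. The supplied cost, multiplied by $t$, is added to the energy.

For each pentagon variable $x_a$ we also add $2\rho^{-2}(\sum_lw_l^2)x_a^2$, using the weights of its force.

*Sensors.* Next obtains its data from sensor bits. There is one sensor for each of the linear forms $\mu(x_a-y_a)/\Gamma^6$ and $\mu(K_*t'-y_0)/\Gamma^6$. There is also one for $x/(K\Gamma)$, where $x$ is the first variable of an output port of a child.

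The sensor for a form $G$ has bits $s_l=\beta_l^+-\beta_l^-$ and energy

$$-K\Gamma^{-200}\sum_l10^{-l}s_lG_l,\qquad G_l=G-\sum_{i<l}b_is_i,\qquad b_i=\tfrac12(5/8)^{i-1}.$$

Its length is the least $l$ with $(5/8)^l\le\Gamma^{-30}$.

*Tags.* The *key variables* of a system are the pentagon variables of its cells and the converter variables of their forces. Its own ports are not key variables. The input contains one tag for each key variable, and at level $L$ the tags are empty.

In the work mode, the tag passed for a key variable $v$ of the child consists of the parent's tag of $v$, the bits of the force on $v$, and the parent's tags of the converter variables of that force. Tags thus have length $(\log\Gamma)^{O(L)}$.

All circuits have size polynomial in $k$. At level 1 they have size polynomial in $\log\Gamma$ and in the size of the search instance. The set of variables does not depend on the hash keys.

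### B. EQUILIBRIA

**Lemma 3:** The form $F_\ell$ satisfies (P1)–(P3). At an equilibrium, put $D=Mt+KE$. Then all stiff residuals and gate errors are $\lesssim D/\rho^2$, and the stiff energy is $\lesssim D^2/\rho^2$.

**Proof:** Property (P1) holds by inspection.

Let $\rho^2\Pi$ be the stiff energy. Each gate computes its minimum or maximum up to $O(\sqrt\Pi)$, and these operations do not amplify errors. Hence $\|\chi\|\lesssim t+\sqrt\Pi$.

By Lemma 1, the remaining terms are at least $\mu\|X\|^2/S^C-S^CM(t+\|\chi\|)^2$, where $X$ now collects all cells and ports. Since $\rho^2/M=\Gamma^{1171}$ and $\mu\rho^2\le M$, property (P2) follows.

At an equilibrium, Lemma 1 gives $\|X\|\lesssim K\|\chi\|+E/\mu$. So the derivatives in $\chi$ of the terms that are not stiff, including the perturbation, are $\lesssim M(t+\|\chi\|)+KE$. Complementarity in $\chi$ then gives $\|\chi\|\lesssim t+KE/\rho^2$. This proves the norm bound in (P3), and shows that those derivatives are $\lesssim D$.

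Consider a minimum gate. Let $f$ be the derivative in $y$ of all terms outside the gate, and put $\varepsilon=a-y-v$ and $\varepsilon'=b-y-v'$. The perturbation can be absorbed by changing $\rho^2a$, $\rho^2b$ and $f$ by $O(\rho E)$. The KKT conditions then read

$$\varepsilon+\varepsilon'=f/\rho^2,\qquad\varepsilon\le v'/2,\qquad\varepsilon'\le v/2,$$

with equality in the second relation if $v>0$, and in the third if $v'>0$.

In every case $\varepsilon\varepsilon'\ge0$, so $|\varepsilon|+|\varepsilon'|=|f|/\rho^2$. If both slacks are positive, both are at most $2|f|/\rho^2$. If $y^+$ and $y^-$ are both positive, both are $O(E/\rho)$.

Thus a gate divides the derivative at its output between its inputs without amplifying it. Work backwards through the circuits, then the copies, and then the bits and the selector. This bounds every stiff residual by $\lesssim D/\rho^2$. The remaining claims follow, including the bound on $\partial_tF_\ell$. ∎

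The *slope* from one register to the other is the derivative of the cell, port and cost terms along the corresponding change of commands, with $X$ fixed.

**Lemma 4:** Let $t=1$ and $E\le\Omega$. At an equilibrium, every bit has exactly one positive variable. Up to mirror symmetry, one of the following holds.

1. The selector has support $\{2\}$, the register $u$ is valid, $u'=\mathrm{Next}(u)$, and the slope from $u$ to $u'$ is at least $-2K\Gamma^{-4}$.
2. The selector has support $\{2,3\}$, the registers are valid and satisfy (A) or (C), and the slope has magnitude at most $2K\Gamma^{-4}$.

**Proof:** The direction $(1,-1)$ has negative curvature for every bit, so exactly one of its variables is positive.

The derivatives that reach a copy from circuits or commands are $\lesssim M_3$, with a factor that does not depend on $M_4$. So the term with $M_4$ forces the wrong variable of each copy to zero.

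By Lemma 3, all errors are $\lesssim\Gamma^{-1171}$, far below the least amplitude $\zeta\iota$. Hence every wire is close to its amplitude if it is true, and close to zero if it is false.

When a selector variable changes, let the true wires and copies, and the slacks of gates with unequal inputs, follow their amplitudes. These variables are positive and their partners in the product terms vanish. So the energies of all gates and copies stay constant. We use these directions to transfer weight between positions.

Choose $M_1$ to bound the resulting slopes and the curvature caused by changing the targets. The perturbation contributes $\lesssim\rho\Omega\le K\iota$ to any slope.

A transfer between two nonconsecutive positions has negative curvature, because $M_2\gg M_1$. So does a transfer between positions 1 and 2, or between 3 and 4, because it changes no command. Hence the support is a single position or $\{2,3\}$.

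If the support contains 2 or 3, the registers are adjacent. Otherwise a transfer to position 1 or 4 would have negative derivative.

Suppose that the support is $\{1\}$. All copies of $u'$ then have amplitude at most $\iota$. So the last term of (10) dominates the derivative of each bit of $u'$, and $u'=\mathrm{Next}(u)$. A transfer to position 2 then has derivative about $-M_3\zeta/2$, a contradiction.

Suppose that the support is $\{2\}$. If $u'\ne\mathrm{Next}(u)$, a transfer to position 1 has derivative at most $-M_3\zeta/5$. So $u'=\mathrm{Next}(u)$. A transfer to position 3 now shows that $u$ is valid and gives the bound on the slope.

Suppose that the support is $\{2,3\}$. The transfer between these positions has derivative zero. Hence both registers are valid and the slope is as claimed. Under (B), its curvature is at most $-2K\Gamma^{-4}+O(S/\mu)<0$, so (B) is excluded. ∎

Under the hypotheses of Lemma 4, a positive converter variable $o$ of the force on $x_a$ satisfies

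$$o=\alpha_i\pm w_lx_a/\rho^2+e_o/\rho.\tag{11}$$

Let these variables follow $x_a$ according to (11). This exactly cancels the added term in $x_a^2$. So each cell is at an equilibrium of $\Psi$ itself.

The errors in the commands and the derivatives of the sensor terms change its perturbation by at most $\Gamma^{-100}$. On the coordinate $K_*t'$ the total perturbation is at most $\Gamma^{-100}$, since $\rho\Omega/K_*$ is far smaller. Thus Lemma 2 applies to all cells and ports.

**Theorem 3:** The form $F_\ell$ satisfies (P1)–(P4). Suppose moreover that $t>0$, $E\le t$, and $e$ presents an input containing a record. Then the following statements hold at every equilibrium.

1. Both registers hold the same valid state, and Algorithm 1 makes no move. The stored input is the presented input, and $w_{\rm out}=w$.
2. Let $\ell\ge2$, and let $h$ be the readings of $e/t$, rounded to multiples of $\Gamma^{-20}$. If the hash values of the state are typical for $h$, then some child is at an equilibrium with scale $t'>0$ and perturbation $e'$, where $\|e'\|_\infty\le t'$. This perturbation presents $w$ and the tags of the work mode, and the sensors read the output of that child correctly.
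3. For that child there is a number $\alpha$ such that, for each of its key variables $v$,
$$e'_v=e_v+\alpha f_v+\rho^{-1}\sum_o\pm w_le_o.\tag{12}$$
The sum runs over converter variables of the force on $v$. Which variables occur, and with which signs, is determined by the bits of $f_v$.

**Proof:** If $E\ge\Omega t$, then (2) and (P3) give

$$|F_\ell|\lesssim Mt^2+KEt+E^2/\mu\lesssim PE^2.$$

Otherwise normalize $t=1$. By Lemmas 3 and 4, the energy of the controller has magnitude $\lesssim K$. Indeed, the terms with $M_2$ and $M_4$ vanish, and every output in (10) is $O(\zeta)$. Lemma 2 bounds the energies of the cells and ports. This proves (P4).

Now let $t=1$ and $E\le1$. We first exclude alternative 2 of Lemma 4.

Under (A), let the cells and ports follow as in Lemma 2(4). The forces and the targets of stopped cells do not change. The curvature is at most $-2K\Gamma^{-4}+S^CK\Gamma^{-5}<0$, a contradiction.

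Under (C), the cost contributes at least $K\Gamma^{-3}$ in magnitude to the slope, while the cell contributes $\lesssim K\Gamma^{-8}\Gamma^4$. This is also a contradiction.

So alternative 1 holds, and all sensed forms have magnitude at most $1$. Copies of sensor bits have amplitude $O(\zeta)$. The KKT condition of sensor bit $l$ therefore gives $s_lG_l\ge-b_l/5$. By induction, $|G_l|\le(5/8)^{l-1}$. Hence the loads are sensed to within $O(\Gamma^{-24})$.

Any move made by Algorithm 1 would have slope at most $-K\Gamma^{-3}/2$, for the following reasons.

- In Steps 3–5 no force changes, so the slope is minus the gain, up to the sensing error.
- Step 1 lowers the cost by $K\Gamma^{-3}$. By Lemma 2, its other contributions are $\lesssim\Omega/\mu+K\Gamma^{-4}=2K\Gamma^{-4}$.
- Step 2 lowers the cost by at least $K\Gamma^{-1/2}/2$. Its changes of force contribute $\lesssim sK$.

This contradicts Lemma 4, so no move is made and $u'=u$.

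If a stored input bit were wrong, a reset would gain about a quarter of the intensity of an input port. That exceeds all other changes of payoff. If $w_{\rm out}\ne w$, updating it would gain $K\Gamma^{-3/4}-S^CK/\Gamma$. This proves statement 1.

For statement 2, take the cell given by Theorem 2. By Lemma 2, $t'=s(1+o(1))$. By (3), the perturbation left after cancellation is at most $\frac5{12}W_{J+1}+o(s)\le s/14$. The additional forces $\pm s/2$ therefore present the intended input, and $\|e'\|_\infty\le t'$.

Apply statement 1 to the child. The first variable of each of its output ports equals $t'K/\Gamma$ times the output bit, up to $O(t'/\mu)$. The sensors resolve this difference.

Finally, both registers agree, so summing (11) gives (12) with $\alpha=\sum_i\alpha_i$. The sensors of the parent do not act on key variables of the child. ∎

## VI. PROOF OF THE MAIN THEOREM

### A. THE PROBLEM ON THE ORTHANT

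Fix $L$ and an instance of local search. Write $J_\ell$ for the value of $J$ at level $\ell\ge2$. At that level $S=\Gamma^{O(1/J_\ell)}$.

Choose $J_L$ so large that every factor hidden in $\lesssim$ is at most $\Gamma^{1/10}$. Then choose $J_{\ell-1}\ge CJ_\ell^2$ successively, for a large constant $C$. Finally, take the least sufficiently large $\Gamma$ for which all the required roots are powers of two and

$$\Gamma>T^{4/L},\qquad\Gamma\ge(\text{size})^{CJ_2^2}.$$

Then (7) holds at every level, and for fixed $L$ we have

$$\Gamma\le T^{4/L}\,\mathrm{poly}(\text{size}).\tag{13}$$

**Theorem 4:** Suppose that Assumption 2 holds. Let $t>0$, and let $e$ be independent of the hash keys, with $\|e\|_\infty\le t$ and presenting the initial record. Consider any algorithm that runs in time polynomial in $\Gamma$. Only with probability $o(1)$ does it output the support of an equilibrium of $F_L$ whose record $w$ is not final.

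**Proof:** Fix $e$. The nested systems form a tree. Call a node at depth $d$ *active* if it is at an equilibrium satisfying the hypotheses of Theorem 3, and its perturbation on each key variable $v$ has the form

$$\sum_{i=0}^d\lambda_i\,\Xi_i(v,\text{tag of }v).\tag{14}$$

The scalars $\lambda_i$ are arbitrary. The functions $\Xi_i$ depend only on $e$ and the node, and are defined recursively. At the root, $\Xi_0(v)=e_v$. At a child, they are obtained by substituting (14) in (12), with $f_v$ as the new function. The child's tag contains the data needed for this substitution.

At an equilibrium the root is active. By Theorem 3, an active node of level at least 2 with typical hash values has an active child.

Fix a node and a hash input. The hash input contains the tags. So (14) confines the normalized readings to a subspace of dimension at most $L$ that does not depend on the keys.

Within $[-2,2]^{kN}$, the rounding thresholds are $O(kN\Gamma^{20})$ hyperplanes. They divide this subspace into $\Gamma^{O(L)}$ faces. Hence only $\Gamma^{O(L)}$ rounded matrices $h$ are possible.

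At each level, relate a hash input to every value that is not typical for one of these matrices at some node of that level. The density of this relation is at most $\Gamma^{O(L)}e^{-k^{1/3}/2}$. Since $\Gamma$ is a fixed power of $k$, the relation is sparse, and the algorithm runs in time polynomial in $k$.

The support determines the registers of every active node. An adversary can therefore run the algorithm and return a random hash input of a random node. By Assumption 2, all hash values at active nodes are typical, except with probability $o(1)$.

We thus obtain a chain of active nodes from level $L$ to level 1. We claim that each has progress $R$.

At level 1 this holds because Step 2 is unavailable. Suppose that it holds for the child of the node at level $\ell$. The child receives $w$, and outputs a record that is final or at least $R^{\ell-1}$ steps later. Step 2 would then be available to the parent unless its progress is $R$.

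So the root has progress $R$. Since $R^L>T$, its record is final. ∎

### B. PASSAGE TO MCP

**Proof of Theorem 1:** Put $t=K^{-3}$. Let $e^0$ have entries $\pm t/2$ on the first variables of the input ports, according to the initial record, and zero elsewhere. Write

$$\Gamma^{-1}\big(F_L(x,t)-x^Te^0\big)=\tfrac12x^TQx+\bar c^Tx+\text{constant}.$$

By (P1), $\|Q\|_F$ and $\|\bar c\|$ are $\lesssim1/\Gamma$.

*The design.* A positive rational of bit length $l$ is a sum of $O(l)$ rational squares, as one sees from the binary expansion of its numerator times its denominator. Applying this to an $LDL^T$ factorization, we compute a rational $\tilde A$ with

$$\tilde A^T\tilde A=I/\theta+Q.$$

Applying it again, we find a rational matrix $C$ whose columns have disjoint supports and for which

$$A=\begin{pmatrix}\tilde A&0\\ C&I\end{pmatrix}$$

has unit columns. Since $\|C\|\le1$ and $I/(2\theta)\preceq\tilde A^T\tilde A\preceq I$, the singular values of $A$ lie in $[(6\theta)^{-1/2},2]$.

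Let the upper block of $\bar b$ be $\tilde A(\tilde A^T\tilde A)^{-1}(\lambda\mathbf 1-\bar c)$, and let its lower block be $\Gamma\mathbf 1$. Append an independent identity block so that $\sigma=n^{-\epsilon}\le K^{-4}$. The size of the instance is $\Gamma^{O(1)}$, with an exponent that depends on $\epsilon$ but not on $L$.

Let $\tilde\xi$ be the upper block of the noise, and put $e=e^0+\Gamma\sigma\tilde A^T\tilde\xi$. With probability $1-o(1)$, we have $\|e-e^0\|_\infty\le t/10$ and the noise in the lower block is at most $1$. Then $e$ presents the initial record.

*Second order points.* Let $(x,x')$ be a second order point of (1), leaving out the appended block. Subgradients of $r$ are bounded by $\lambda$. So stationarity gives $\|x\|\lesssim1$, and then $x'>\theta\lambda$ entrywise. Hence the lower residual vanishes.

Letting $x'$ follow $-Cx$ shows that $x$ satisfies the first and second order conditions for

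$$\Gamma^{-1}\big(F_L(x,t)-e^Tx\big)+\sum_i\tilde r(x_i),\qquad\tilde r(x)=2\lambda\max(-x,0)+\frac{(|x|-\theta\lambda)_+^2}{2\theta}.$$

The gradient of the first term is $o(1)$, so no coordinate is negative.

Since $\tilde r$ is nondecreasing on the positive axis, $x^T(\nabla_xF_L-e)\le0$. By (P1), and by (P2) at scale zero, this gives $\|x\|\lesssim\rho t/\mu=o(1)$. Thus $\tilde r$ vanishes near $x$ on the orthant, and $x$ is an equilibrium of $F_L$.

*Independence of the keys.* The law of $\tilde A^T\tilde\xi$ is $N(0,I/\theta+Q)$. Its total variation distance from $N(0,I/\theta)$ is $O(\|Q\|_F)=o(1)$.

At this cost we may draw $e$ independently of the keys, and then draw $b$ from its conditional law. Polynomially many digits suffice to simulate the algorithm, up to a further error $o(1)$. Hence Theorem 4 applies.

*Running time.* Suppose that a polynomial time algorithm for the first task exists. Draw the keys and the noise, run the algorithm, and read $w$ from the support. By Theorem 4, the record is final with probability at least $1/2-o(1)$. Finality can be checked, so the experiment can be repeated.

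The time is $O(\Gamma^{C'})$, where $C'$ does not depend on $L$. By (13), this is

$$T^{4C'/L}\,\mathrm{poly}(\text{size}).$$

Choosing $L>4C'/\alpha_0$ contradicts Assumption 1.

For the second task, use $Q$ and $\bar c$ directly and append independent variables. The perturbation is then independent of the keys. The inequality $x^T(\nabla_xF_L-e)\le0$ again gives $\|x\|=o(1)$, so no upper bound is active. The rest of the argument is the same. ∎

## VII. CONCLUSION

Under an exponential time hypothesis for local search and the existence of correlation intractable hash functions, noise of size $n^{-\epsilon}$ in the response does not make second order points of MCP regularized least squares computable in polynomial time. Local identification results, such as those of [1], therefore cannot be extended to a polynomial bound for reaching a local minimizer on arbitrary designs by appealing to such noise.

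The bound is conditional, its constants are very large, and the designs are specially constructed. It does not cover first order stationary points, noise of constant size or random perturbation of the design.
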